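# Recursive Combination of Random Solutions of the Multicriteria Axial Assignment Problem: Reaching a Given Set of Density $n^{-k}$ at Cost $2^{O(k)}n^{O(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers the multicriteria axial assignment problem with a fixed number of index sets of size $n$ and determines how much can be gained by combining feasible solutions. A randomized algorithm builds, without reading the costs, a tree of combinations of size $2^{O(k)}n^{O(1)}$. Any set that is fixed in advance and holds at least a fraction $n^{-k}$ of all solutions contains one of these combinations with probability at least $1/2$. Independent sampling needs about $n^k$ solutions for the same guarantee. As a consequence, for a fixed number of criteria, all but one of which have polynomially bounded integer costs, randomized polynomial time suffices to find a set that weakly dominates all but a fraction $n^{-C\log n}$ of the solutions, for any constant $C$. The same bound holds for arbitrary nonnegative costs under $(1+\varepsilon)$-dominance, and for two arbitrary criteria under dominance by convex combinations. The exponential dependence on $k$ is necessary for trees of combinations. Under the randomized Exponential Time Hypothesis, it is necessary for any algorithm for the three-index problem.

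*Keywords*: axial assignment problem, multicriteria problems, combining solutions, Pareto set, domination analysis, relative entropy

## 1. INTRODUCTION

Multi-index axial assignment problems arise in scheduling, resource allocation, and object tracking [1, 2]. They are NP-hard for three or more indices [3]. When there are several criteria, one usually looks for a moderately sized set $A$ of feasible solutions to stand in for the Pareto set.

Afraimovich and Emelin proposed improving heuristic solutions by *combining* them, that is, by assembling new solutions from their parts. Two solutions split into independent components and are easily combined for one criterion [4], whereas combining four arbitrary solutions is NP-hard [5]. The paper [6] treats two criteria and measures the quality of $A$ by the number $B(A)$ of feasible solutions that $A$ fails to dominate. Its experiments, with $n\le 8$, show that combining lowers $B(A)$. This raises the question of what combining can guarantee in this measure.

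For one criterion, the measure belongs to domination analysis, introduced in [7]. For the $s$-index problem, deterministic polynomial heuristics are known whose result is no worse than a fraction $n^{1-s}$ of all solutions [8, 9]. For the traveling salesman problem with costs 0 and 1, Kühn, Osthus, and Patel [10] find a tour that is beaten by at most a fraction $n^{-1/29}$ of the tours. They also show that, under the Exponential Time Hypothesis (ETH), this fraction cannot be lowered to $\exp(-(\log n)^C)$ for a certain $C$. Once randomization is allowed, the benchmark is independent sampling, which takes about $n^k$ draws to reach a set of density $n^{-k}$. We know of no earlier guarantee on $B(A)$ for the multicriteria problem that improves on sampling.

This paper shows that, for a fixed number of indices, combining replaces $n^k$ by $2^{O(k)}n^{O(1)}$ for every $k\ge1$ (Theorems 1 and 2). The construction is randomized and generates its own solutions to combine. The set to be reached must be fixed in advance but is otherwise arbitrary: it need not be convex, monotone, or related to the costs. For a fixed number of criteria this gives $B(A)\le n^{-k}(n!)^{s-1}$ in time $2^{O(k)}$ times a pseudopolynomial factor (Theorem 3). For two relaxed notions of dominance the factor becomes polynomial (Theorems 4 and 5). The results range from polynomial time at $k=O(\log n)$ to the whole Pareto set at $k=(s-1)n$.

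The recursion has the shape of the divide-and-conquer methods of [11, 12]. The main new ingredient is Proposition 2: a random partition along a solution retains only an $O(1/\ln n)$ share of the relative entropy of that solution. Its proof starts from the permanent inequality of Carlen, Lieb, and Loss [13], whose entropy form (Proposition 1) is known; see [14]. The planting argument in Proposition 4 is modeled on proofs of the spread lemma [15]. The rounding in Theorem 4 is standard [16]. The lower bounds adapt the counting argument of Jerrum and Snir [17] and the padding idea of [10, 18].

Section 2 states the problem and defines combination schemes. Section 3 constructs the scheme and proves its properties. Section 4 applies it to the Pareto set, and Section 5 gives the lower bounds.

## 2. PROBLEM STATEMENT

Fix $s\ge2$. Let $I_1,\dots,I_s$ be disjoint sets of size $n\ge2$. The elements $a$ of $I_1\times\dots\times I_s$ are called *tuples*. Given rational costs $c^l_a$, the $m$-criteria axial assignment problem is

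$$\sum_{a\ni v}x_a=1,\quad v\in I_1\cup\dots\cup I_s, \tag{1}$$

$$x_a\in\{0,1\},\quad a\in I_1\times\dots\times I_s, \tag{2}$$

$$C_l(x)=\sum_a c^l_a x_a\to\min,\quad l=1,\dots,m. \tag{3}$$

We identify a feasible solution with its set of $n$ tuples. Let $\Omega$ be the set of feasible solutions, so that $|\Omega|=(n!)^{s-1}$, and let $L$ be the length of the input. A solution $x'$ *dominates* $x$ (in the weak sense) if $C_l(x')\le C_l(x)$ for all $l$. Following [6], for $A\subseteq\Omega$ put

$$B(A)=\bigl|\{x\in\Omega:\ \text{no }x'\in A\text{ dominates }x\}\bigr|.$$

A *block of order $j$* is a collection $V=(V_1,\dots,V_s)$ with $V_t\subseteq I_t$ and $|V_t|=j$. Let $\Omega(V)$ be the set of feasible solutions on the indices of $V$, and let $u$ be the uniform distribution on it. The *density* of $F\subseteq\Omega(V)$ is $u(F)$.

Suppose that several solutions all split along the same partition into blocks. Taking each block from any one of them gives another feasible solution. This is the combination used in [4, 6], where the blocks are the components of the union of two solutions. We apply it recursively.

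A *combination scheme* on $V$ is a rooted tree $G$ that represents a set $[G]\subseteq\Omega(V)$. Its nodes are of three kinds.

- A *leaf* has a block of order 1 and represents its only tuple.
- A *choice node* has children with the same block as itself. It represents the union of their sets.
- A *combination node* has children whose blocks partition its own. It represents all solutions obtained by taking one solution from each child.

The *size* of a scheme is its number of nodes. A single solution of order $n$ is a scheme of size $n+1$. We say that $G$ *meets* $F$ if $[G]\cap F\ne\emptyset$.

The problem is to construct a small random scheme that meets any given set of density at least $n^{-k}$ with probability at least $1/2$. Throughout, $k\ge1$ is an integer, and drawing a random index counts as one operation. Constants in $O(\cdot)$ may depend on $s$ and, in Section 4, on $m$.

## 3. CONSTRUCTING A COMBINATION SCHEME

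Put $\alpha=24(s-1)$. The absolute constant $\beta$ below is chosen in the proof of Theorem 1. For $n\ge100$, fix numbers $n_1,\dots,n_{100}\in\{\lfloor n/100\rfloor,\lceil n/100\rceil\}$ with sum $n$. Then

$$n/200\le n_i\le n/50. \tag{4}$$

A *random partition* of a block of order $n$ is a uniformly random ordered partition into blocks of orders $n_1,\dots,n_{100}$.

**Algorithm 1.** Constructing the scheme $G(V,K)$ for a block $V$ of order $n$ and a number $K>0$.

*Step 1.* If $n<100$, return a choice node over all solutions in $\Omega(V)$.

*Step 2.* If $K\le\alpha\ln n$, return a choice node over $\lceil e^K\rceil$ independent uniformly random solutions.

*Step 3.* Otherwise, do the following $\lceil\exp(\beta K/\ln n)\rceil$ times, independently. Draw a random partition $(V^1,\dots,V^{100})$ of $V$, build the schemes $G(V^i,K/2)$ independently, and join them by a combination node.

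*Step 4.* Return a choice node over the combination nodes of Step 3.

**Example 1.** Let $s=3$, and let $F$ consist of the solutions that contain $j$ given disjoint tuples. For fixed $j$ and large $n$, the density of $F$ is about $n^{-2j}$. A random partition keeps each of the $j$ tuples inside a block with total probability about $100^{-2j}$, which does not depend on $n$. Each block then typically receives a small share of the $j$ tuples, and the blocks are searched separately.

We shall prove that every set $F$ of density at least $e^{-K}$ behaves in a similar way.

Let $D(\mu\|\nu)=\sum\mu\ln(\mu/\nu)$ denote relative entropy. We use its standard properties [19]: the chain rule, convexity, the data processing inequality, the bound $D\le\chi^2$, and the Gibbs inequality

$$D(\mu\|\nu)\ge \mathsf E_\mu\ln g-\ln\mathsf E_\nu g,\qquad g\ge0.$$

Put $\varphi(\rho)=\rho\ln\rho-\rho+1$. If $\mu=\rho\nu$, then $D(\mu\|\nu)=\mathsf E_\nu\varphi(\rho)$.

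In Propositions 1 and 2, $X$ is a random solution on a block $V$ of order $n$. It has an arbitrary distribution $\mu$, and $\kappa=D(\mu\|u)$. Suppose that $Y$ is computed from $X$ and additional randomness. Then $D[Y]$ denotes the relative entropy of the law of $Y$ for $X\sim\mu$ with respect to its law for $X\sim u$. The conditional version, averaged under $\mu$, is written $D[Y\mid Y']$.

**Proposition 1.** *List the tuples of $X$ in uniformly random order $a_1,\dots,a_n$. Put $D_j=D[a_1,\dots,a_j]$ and $D_0=0$. Then*

$$D_{j+1}-D_j\le\frac{2\kappa}{n-j},\qquad 0\le j<n.$$

**Proof.** The inequality of [13] states that an $n\times n$ matrix with columns $f_1,\dots,f_n$ has permanent at most $n!\,n^{-n/2}\prod_v\|f_v\|_2$ in absolute value. Equivalently, for a uniformly random bijection $\pi$ and nonnegative functions $g_v$,

$$\mathsf E\prod_v g_v(\pi(v))\le\prod_v\bigl(\mathsf E\,g_v(\pi(v))^2\bigr)^{1/2}.$$

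A uniform solution is given by $s-1$ independent uniform bijections. Let $X(v)$ be the tuple of $X$ through $v\in V_1$. Averaging over the bijections one at a time gives

$$\mathsf E_u\prod_v g_v(X(v))\le\prod_v\bigl(\mathsf E_u\,g_v(X(v))^2\bigr)^{1/2}.$$

Take $g_v^2$ to be the ratio of the laws of $X(v)$ under $\mu$ and under $u$. The right-hand side is then 1, and the Gibbs inequality yields

$$\kappa\ge\frac12\sum_vD[X(v)]=\frac n2D_1.$$

This is the claim for $j=0$. For general $j$, apply it to the conditional law of the remaining $n-j$ tuples given $a_1,\dots,a_j$. By the chain rule, the relative entropy of this law is $\kappa-D_j\le\kappa$ on average. □

**Proposition 2.** *There is an absolute constant $\gamma$ with the following property. Let $n\ge2$. Split the tuples of $X$ uniformly at random into at most $100$ numbered groups of prescribed sizes, and let $P$ be the resulting partition of $V$ into blocks. Then*

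$$D[P]\le\frac{\gamma\kappa}{\ln n}.$$

**Proof.** Write $X$ as a collection of bijections $\pi_t:V_t\to V_1$, $t=2,\dots,s$. The splitting is a uniformly random coloring $\xi$ of $V_1$ with prescribed class sizes, independent of $X$, and $P=(\xi,\xi\pi_2,\dots,\xi\pi_s)$. Under $u$, these $s$ colorings are independent and uniform. The chain rule and convexity give

$$D[P]\le\sum_{t=2}^sD[\xi\pi_t\mid\xi,\pi_2,\dots,\pi_{t-1}],\qquad \kappa=\sum_{t=2}^sD[\pi_t\mid\pi_2,\dots,\pi_{t-1}].$$

It therefore suffices to treat $s=2$, with one bijection $\pi:V_2\to V_1$. Since $D[P]\le\kappa$, we may also assume that $n$ exceeds an absolute constant.

Put $b=\lceil n/\ln n\rceil$, $d=\lceil\sqrt n\rceil$, and $n'=n-b$. For large $n$, the largest group has at least $b$ tuples. Detach from it a random subgroup of $b$ tuples, called the *buffer*. The old partition is a function of the refined one, so it is enough to bound the relative entropy of the refined partition.

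We generate the refined partition as follows. Order the tuples at random as $a_j=(\pi(w_j),w_j)$, $j=1,\dots,n$. Let the last $b$ of them form the buffer, with block $T=(T_1,T_2)$. Given $T$, choose a uniform coloring $\xi$ of $V_1\setminus T_1$ with the remaining class sizes, independently of everything else. Put $\omega=(w_1,\dots,w_{n'})$. The refined partition is a function of

$$T,\ \xi,\ \omega,\ \xi\pi(w_1),\dots,\xi\pi(w_{n'}).$$

We apply the chain rule to this sequence. The last $b$ tuples have the same law as the first $b$, so Proposition 1 gives

$$D[T]\le D_b\le\frac{2\kappa b}{n-b}. \tag{5}$$

Given $T$, the variables $\xi$ and $\omega$ are independent and uniform under both laws, so they contribute nothing.

For the remaining terms, put $H_j=(T,\omega,\pi(w_1),\dots,\pi(w_{j-1}))$ and

$$R_j=(V_1\setminus T_1)\setminus\{\pi(w_1),\dots,\pi(w_{j-1})\}.$$

Let $p_j$ be the conditional law of $\pi(w_j)$ given $H_j$. Let $u_j$ be uniform on $R_j$, and put $\kappa_j=\mathsf E\,D(p_j\|u_j)$. Write $\xi(p)$ for the image of a distribution $p$ under $\xi$.

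Under $u$, the conditional law of the $j$th color given the preceding members of the sequence is $\xi(u_j)$, the vector of frequencies of the colors not yet used. Conditioning on $(\xi,H_j)$ is finer than conditioning on those members. By convexity, the term of the $j$th color is therefore at most

$$\tau_j=\mathsf E\,D\bigl(\xi(p_j)\,\|\,\xi(u_j)\bigr)\le\kappa_j.$$

Each $H_j$ is a function of $(a_1,\dots,a_{n'})$ and determines $(a_1,\dots,a_{j-1})$. The chain rule and Proposition 1 thus give

$$\sum_{j=1}^{n'}\kappa_j\le D_{n'}\le\kappa,\qquad \sum_{j>n'-d}\kappa_j=D_{n'}-D[H_{n'-d+1}]\le D_{n'}-D_{n'-d}\le\frac{2\kappa d}{b}. \tag{6}$$

The second bound, which is the purpose of the buffer, covers the last $d$ colors.

Now let $j\le n'-d$, so that $q=|R_j|>d$. Condition on $H_j$ and on the colors outside $R_j$. Then $p_j$ is fixed, and the coloring of $R_j$ is uniform with fixed class sizes. For a class of size $q'\ge1$, the sum of $p_j(v)-1/q$ over the class has mean zero and variance

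$$\frac{q'(q-q')}{q(q-1)}\,\|p_j-u_j\|_2^2\le\frac{q'}q\,\|p_j-u_j\|_2^2.$$

There are at most 100 classes, so $D\le\chi^2$ gives $\tau_j\le100\,\mathsf E\|p_j-u_j\|_2^2$.

The function

$$\frac{\varphi(\rho)}{(\rho-1)^2}=\int_0^1\frac{1-t}{1+t(\rho-1)}\,dt$$

is decreasing, and at $\rho=q$ it is at least $(\ln q-1)/q$. Applying this to $\rho=q\,p_j(v)\in[0,q]$ and summing over $v$, we obtain

$$\|p_j-u_j\|_2^2\le\frac{D(p_j\|u_j)}{\ln q-1}.$$

Hence $\tau_j\le100\kappa_j/(\ln d-1)$. Together with (5) and (6), this yields

$$D[P]\le\kappa\left(\frac{2b}{n-b}+\frac{2d}b+\frac{100}{\ln d-1}\right)=O\!\left(\frac\kappa{\ln n}\right).\qquad\square$$

The next statement shows that a small random part of a solution seldom carries much of the evidence that the solution lies in $F$.

**Proposition 3.** *Let $n\ge100$, $K\ge\alpha\ln n$, and $u(F)\ge e^{-K}$. Let $X$ be uniform on $F$, with its tuples in random order $a_1,\dots,a_n$. Let $\delta_j$ be the fraction of the solutions containing $a_1,\dots,a_j$ that lie in $F$. Then, for $j\le n/50$,*

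$$\mathsf P\bigl(\delta_j/\delta_0>e^{K/2}\bigr)\le\frac1{400}.$$

**Proof.** Put $\theta=1/((s-1)\ln n)$. For $i<j$, condition on $a_1,\dots,a_i$ and put $q=n-i$. Let $p$ be the conditional law of $a_{i+1}$, and let $\nu$ be uniform on the $q^s$ available tuples. The ratio $\rho=p/\nu$ equals $\delta_{i+1}/\delta_i$ and is at most $q^{s-1}$. The remaining part of $X$ is uniform on a set of density $\delta_i$, so Proposition 1 gives

$$D(p\|\nu)\le\frac2q\ln\frac1{\delta_i}.$$

On $[0,n^{s-1}]$ we have

$$\rho^{1+\theta}-1-(1+\theta)(\rho-1)\le5.5\,\theta\varphi(\rho).$$

Indeed, both sides vanish at $\rho=1$ together with their first derivatives. Their second derivatives satisfy $(1+\theta)\theta\rho^{\theta-1}\le2e\theta/\rho\le5.5\,\theta/\rho$. Consequently,

$$\mathsf E\bigl[\delta_{i+1}^\theta\mid a_1,\dots,a_i\bigr]=\delta_i^\theta\,\mathsf E_\nu\rho^{1+\theta}\le\delta_i^\theta\left(1+\frac{11}q\ln\frac1{\delta_i^\theta}\right).$$

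The right-hand side is concave in $\delta_i^\theta$. With $y_i=-\ln\mathsf E\,\delta_i^\theta\ge0$, Jensen's inequality gives

$$e^{-y_{i+1}}\le e^{-y_i}(1+11y_i/q),\qquad\text{so}\qquad y_{i+1}\ge(1-11/q)\,y_i.$$

It follows that $y_j\ge(1-11j/(n-j))\,y_0\ge\frac34y_0$. Since $y_0\le\theta K$,

$$\mathsf E(\delta_j/\delta_0)^\theta=e^{y_0-y_j}\le e^{\theta K/4}.$$

By Markov's inequality, the probability in question is at most $e^{-\theta K/4}\le e^{-6}<1/400$. □

We can now analyze one round of combining, with independent samples in place of the recursive calls.

**Proposition 4.** *There is an absolute constant $\beta_0$ with the following property. Let $n\ge100$, $K\ge\alpha\ln n$, $u(F)\ge e^{-K}$, and $M=\lceil e^{K/2}\rceil$. Draw a random partition $P$. In each of its blocks, draw a list of $M$ independent uniform solutions. With probability at least $\exp(-\beta_0K/\ln n)$, one of the $M^{100}$ combinations of the lists belongs to $F$.*

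**Proof.** Put $\ell=\mathbf 1_F/u(F)\le e^K$. Let $Z$ be the average of $\ell$ over all $M^{100}$ combinations. We must bound $\mathsf P(Z>0)$ from below.

Let $X=(X_1,\dots,X_{100})$ be the combination of the first members of the lists. All pairs $(P,X)$ in which $X$ splits along $P$ are equally likely. Thus $X$ is uniform on $\Omega(V)$, and $P$ arises from a uniformly random splitting of its tuples.

Let $\mathsf Q$ be the law of $(P,X)$ reweighted by $\ell(X)$. Under $\mathsf Q$, the solution $X$ is uniform on $F$, and $P$ arises from $X$ in the same way. For $S\subseteq\{1,\dots,100\}$, put

$$\ell_S=\mathsf E\bigl[\ell(X)\mid P,\ (X_i)_{i\in S}\bigr],$$

where the expectation refers to the original law.

Group the combinations according to the set $S$ of blocks in which they use the first member of the list. Since $\ell_S\le e^K\le M^2$,

$$\mathsf E[Z\mid P,X]\le\sum_SM^{-|S|}\ell_S\le\ell_\emptyset+\frac1M\sum_i\ell_{\{i\}}+2^{100}=:Y.$$

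With the convention $0/0=0$, symmetry between the combinations and Jensen's inequality give

$$\mathsf P(Z>0)=\mathsf E\,\frac ZZ=\mathsf E\,\frac{\ell(X)}Z\ge\mathsf E_{\mathsf Q}\frac1Y. \tag{7}$$

It remains to bound $Y$ with $\mathsf Q$-probability at least $1/2$. Put $h_i=\mathsf E[\ell(X)\mid X_i]$. We need three facts.

1. The function $\ell_\emptyset$ is the likelihood ratio of $P$. By Proposition 2, $\mathsf E_{\mathsf Q}\ln\ell_\emptyset\le\gamma K/\ln n$.

2. The function $\ell_{\{i\}}/h_i$ is the conditional likelihood ratio of $P$ given $X_i$. Given $X_i$, the other blocks arise from a uniform splitting of the remaining $n-n_i\ge\sqrt n$ tuples. By the chain rule, the law of these tuples has relative entropy at most $K$ on average. Proposition 2 gives $\mathsf E_{\mathsf Q}\ln(\ell_{\{i\}}/h_i)\le2\gamma K/\ln n$.

3. Under $\mathsf Q$, the variable $h_i$ has the law of $\delta_{n_i}/\delta_0$. By (4) and Proposition 3, $\mathsf Q(h_i>e^{K/2})\le1/400$.

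Since $-g\ln g\le1$ for $g\ge0$, the negative part of each logarithm in items 1 and 2 has $\mathsf Q$-expectation at most 1. Put $\tau=404\,(2\gamma K/\ln n+1)$. By Markov's inequality for the positive parts, each of these 101 logarithms exceeds $\tau$ with $\mathsf Q$-probability at most $1/404$.

Hence, with $\mathsf Q$-probability at least $1-101/404-100/400=1/2$, we have $\ell_\emptyset\le e^\tau$ and $\ell_{\{i\}}\le e^\tau M$ for all $i$. On this event, $Y\le101e^\tau+2^{100}$. The claim follows from (7), because $K/\ln n\ge1$. □

To return from lists to schemes, we need to compare them on all sets, including very sparse ones. The standard device of covering by random translates provides this comparison.

**Proposition 5.** *Let $N\ge2$. Let $\mathcal G$ be a random subset of $\Omega(V)$ whose law is invariant under permutations of each of $V_1,\dots,V_s$. Suppose that $\mathcal G$ meets each set of density at least $1/N$ with probability at least $1/2$. Let $\mathcal L$ be a list of $\lceil N\rceil$ independent uniform solutions. Then, for every $F\subseteq\Omega(V)$,*

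$$\mathsf P(\mathcal G\cap F\ne\emptyset)\ge\frac1{12}\,\mathsf P(\mathcal L\cap F\ne\emptyset).$$

**Proof.** Only the case $0<u(F)<1/N$ needs an argument. Put $t=\lceil2/(Nu(F))\rceil\le3/(Nu(F))$.

The permutations act transitively on $\Omega(V)$. The union of $t$ independent random images of $F$ therefore has expected density

$$1-(1-u(F))^t\ge1-e^{-2/N}\ge1/N.$$

Fix $t$ images whose union has density at least $1/N$. By invariance and the union bound,

$$\mathsf P(\mathcal G\cap F\ne\emptyset)\ge\frac1{2t}\ge\frac{Nu(F)}6.$$

On the other hand, $\mathsf P(\mathcal L\cap F\ne\emptyset)\le2Nu(F)$. □

**Theorem 1.** *Let $V$ be a block and $K>0$. For every fixed $F\subseteq\Omega(V)$ with $u(F)\ge e^{-K}$, the scheme $G(V,K)$ meets $F$ with probability at least $1/2$.*

**Proof.** Put $\beta=\beta_0+100\ln12$, and use induction on the order $n$ of $V$. Step 1 always succeeds, and Step 2 fails with probability at most $1/e$.

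Consider one repetition of Step 3, and condition on its partition. The law of each set $[G(V^i,K/2)]$ is invariant under permutations of the indices. By the induction hypothesis, Proposition 5 applies to it with $N=e^{K/2}$.

Fix arbitrary sets of solutions in all blocks but the $i$th. Some combination then belongs to $F$ if and only if the set in the $i$th block meets a certain fixed subset of $\Omega(V^i)$. We may therefore replace the lists of Proposition 4 by the independent schemes, one block at a time, losing a factor of at most 12 each time.

After averaging over the partition, one repetition succeeds with probability at least

$$12^{-100}\exp(-\beta_0K/\ln n)\ge\exp(-\beta K/\ln n).$$

So all repetitions fail with probability at most $1/e$. □

**Theorem 2.** *There is an integer $\eta=\eta(s)$ such that, for a block of order $n\ge2$ and $K=k\ln n$, both the size of $G(V,K)$ and the number of operations of Algorithm 1 are at most $2^{\eta k}n^\eta$.*

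**Proof.** Consider a call at depth $d$ that reaches Step 3. Its parameter is $2^{-d}K$, and by (4) its order $n'$ satisfies

$$\max\{100,\ n/200^d\}\le n'\le n/50^d.$$

Hence $d\le\log_{50}n$, and $\ln n\le\ln n'+d\ln200\le(1+2d)\ln n'$. The call therefore makes at most

$$200\exp\bigl(\beta k\,(1+2d)\,2^{-d}\bigr)$$

recursive calls. Since $\sum_{d\ge0}(1+2d)2^{-d}=6$, the number of calls at any one depth is at most

$$200^{1+\log_{50}n}e^{6\beta k}\le200\,n^2e^{6\beta k}.$$

A call that ends at Step 1 or Step 2 creates $O(n^{\alpha+1})$ nodes. Each node takes a polynomial number of operations. □

## 4. APPROXIMATING THE PARETO SET

The scheme does not depend on the costs. They are used only in a pass from the leaves to the root.

Two observations are common to the proofs below. Let $\delta=n^{-k'}$.

First, take a choice node over $n+\lceil\log_2M\rceil$ independent schemes built with $K=k'\ln n$. By Theorem 1, it meets all of $M$ given sets of density at least $\delta$ with probability at least $1-2^{-n}$.

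Second, let $H\subseteq\Omega$ have density at least $\delta$, and let $g$ be a function on $\Omega$. The *head* of $H$ for $g$ consists of $\lceil\delta|\Omega|\rceil$ members of $H$ with the smallest values of $g$, with ties broken arbitrarily. If $x$ lies in the head, then fewer than $\delta|\Omega|$ members of $H$ have a smaller value than $x$.

**Theorem 3.** *Fix $s$ and $m$. Let the costs $c^1$ be arbitrary rationals, and let $c^2,\dots,c^m$ be integers of absolute value at most $U$. A randomized algorithm finds, in time $2^{O(k)}(L+U)^{O(1)}$, a set $A$ such that*

$$B(A)\le n^{-k}(n!)^{s-1}$$

*with probability at least $1-2^{-n}$.*

**Proof.** Divide $\Omega$ into classes according to the vector $(C_2,\dots,C_m)$. There are at most $\Lambda=(2nU+1)^{m-1}$ classes. Put $k'=k+\lceil\log_n\Lambda\rceil$. Build a scheme $G$ that, with probability at least $1-2^{-n}$, meets the head for $C_1$ of every class of density at least $\delta$. By Theorem 2, its size is $2^{O(k)}(n\Lambda)^{O(1)}$.

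For each node and each value of $(C_2,\dots,C_m)$ attained there, store one solution with the least $C_1$. At a choice node, take the best entries of the children. At a combination node, merge the tables of the children one at a time, examining at most $\Lambda^2$ pairs in each merge. Let $A$ be the table at the root.

If $G$ meets all the heads, then fewer than $\delta|\Omega|$ members of each class remain undominated. This also holds, trivially, for the classes of density less than $\delta$. Thus $B(A)\le\Lambda\delta|\Omega|\le n^{-k}|\Omega|$. □

For polynomially bounded $U$ and $k=O(\log n)$, the running time is polynomial. For $k=(s-1)n$, the bound forces $B(A)=0$. In between, an undominated fraction $e^{-cn}$, for any constant $c>0$, is reached in time $2^{O(n/\log n)}(L+U)^{O(1)}$.

The next two theorems remove the dependence on $U$ by relaxing the notion of dominance.

**Theorem 4.** *Fix $s$ and $m$. Let all costs be nonnegative rationals, and let $0<\varepsilon\le1$. A randomized algorithm finds a set $A$ in time $2^{O(k)}(L/\varepsilon)^{O(1)}$ such that the following holds with probability at least $1-2^{-n}$. For all but a fraction $n^{-k}$ of the solutions $x$, there is $x'\in A$ with*

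$$C_1(x')\le C_1(x),\qquad C_l(x')\le(1+\varepsilon)\,C_l(x),\quad l=2,\dots,m.$$

**Proof.** Consider each vector $(M_2,\dots,M_m)$ in which $M_l$ is one of the costs $c^l_a$. There are at most $n^{s(m-1)}$ such vectors. For $l\ge2$, define the rounded costs

$$\hat c^l_a=\begin{cases}\lfloor nc^l_a/(\varepsilon M_l)\rfloor&\text{if }c^l_a\le M_l,\\ \lfloor n^2/\varepsilon\rfloor+1&\text{otherwise,}\end{cases}$$

with $0/0=0$. Apply Theorem 3 to the costs $c^1,\hat c^2,\dots,\hat c^m$ with the parameter $k+s(m-1)$, and do so $1+s(m-1)$ times independently. Let $A$ be the union of all outputs. With probability at least $1-2^{-n}$, every vector has a successful run. In that case, all but a fraction $n^{-k}$ of the solutions are dominated by $A$ in every rounded problem.

Let $x$ be such a solution. Choose $M_l$ to be the largest cost $c^l_a$ on $x$, and let $x'\in A$ dominate $x$ in the corresponding rounded problem. Then $\hat C_l(x')\le\hat C_l(x)\le n^2/\varepsilon$, so $x'$ uses no tuple with $c^l_a>M_l$. Therefore

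$$C_l(x')\le\frac{\varepsilon M_l}n\bigl(\hat C_l(x)+n\bigr)\le C_l(x)+\varepsilon M_l\le(1+\varepsilon)\,C_l(x).\qquad\square$$

For two criteria, the algorithm of [6] produces a convex broken line below which no combination of two given solutions lies. We obtain a broken line below which almost no solution of the whole problem lies. Put

$$\Pi(A)=\operatorname{conv}\{(C_1(x),C_2(x)):x\in A\}+\mathbb R^2_{\ge0}.$$

**Theorem 5.** *Fix $s$, and let $m=2$ with arbitrary rational costs. A randomized algorithm finds a set $A$ in time $2^{O(k)}L^{O(1)}$ such that the following holds with probability at least $1-2^{-n}$. For all but a fraction $n^{-k}$ of the solutions $x$, the point $(C_1(x),C_2(x))$ lies in $\Pi(A)$.*

**Proof.** For $n<4^\eta$, enumerate all solutions. Otherwise, scale the costs to integers of absolute value at most $U=2^{O(L)}$, and put

$$R=n+\lceil2\log_2(2nU+1)\rceil=O(L),\qquad k'=2\bigl(k+\eta+\lceil\log_n2R\rceil\bigr).$$

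Let $G$ be a choice node over $R$ independent schemes with $K=k'\ln n$. With probability at least $1-2^{-n}$, it meets the head of $\Omega$ for $\lambda_1C_1+\lambda_2C_2$ for every $\lambda\in\{0,\dots,2nU\}^2$.

For each node, compute the polygon $\Pi$ of its set, together with one solution for each vertex. At a choice node, this is the convex hull of the polygons of the children. At a combination node, it is their Minkowski sum, obtained by merging the edges in order of slope as in [6]. In both cases, the number of vertices is at most the total number for the children.

Let $A$ consist of the solutions stored at the root. Then $\Pi(A)=\Pi([G])$, and

$$|A|+1\le2R\,2^{\eta k'}n^\eta\le2R\,n^{k'/2+\eta}\le n^{k'-k}.$$

The polygon $\Pi(A)$ is defined by $|A|+1$ inequalities. Each has a normal in $\{0,\dots,2nU\}^2$ and holds on all of $[G]$. If $G$ meets all the heads, each inequality is violated by fewer than $n^{-k'}|\Omega|$ solutions. Summing over the inequalities proves the bound. Finally, $2^{O(k')}=2^{O(k)}L^{O(1)}$, which gives the running time. □

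## 5. LOWER BOUNDS

We first show, without any complexity assumption, that the exponential dependence on $k$ in Theorem 2 is necessary.

**Proposition 6.** *Let $j=\lfloor k/(s-1)\rfloor$ satisfy $3\le j\le n$. Suppose that a random scheme always has size at most $S$ and meets each set of density at least $n^{-k}$ with probability at least $1/2$. Then $S\ge2^{j/3-2}$.*

**Proof.** Fix a block $J$ of order $j$. For each $T\in\Omega(J)$, the solutions containing $T$ have density at least $n^{-k}$. Hence some outcome of the scheme contains extensions of at least half of the $T\in\Omega(J)$. Make its combination nodes binary, which leaves at most $2S$ nodes.

Follow the formation of an extension of $T$ down from the root. At each combination node, pass to a child that contains at least half of the current elements of $J_1$. Stop at the first node whose block $V$ has $i=|V_1\cap J_1|\le2j/3$. Then $i\ge j/3$.

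Each tuple of the extension lies entirely inside or entirely outside $V$. So $T$ matches $J_1\cap V_1$ onto $J_2\cap V_2$. For a given node, this holds for at most a fraction $\binom ji^{-1}\le2^{-j/3}$ of all $T$. Therefore $2S\cdot2^{-j/3}\ge1/2$. □

The randomized ETH asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT with $N$ variables in time $O(2^{cN})$.

**Proposition 7.** *Let $s=3$ and $m=1$, with costs $0$ and $1$. Under the randomized ETH, no algorithm finds with probability at least $1/2$ a set $A$ with $B(A)\le n^{-k}|\Omega|$ in either of the following settings:*

*(a) in time $2^{o(k)}n^{O(1)}$, with $k$ given in the input;*

*(b) in polynomial time, for a polynomial-time computable function $k=k(n)$ with $k(n)/\ln n\to\infty$.*

**Proof.** Take the reduction from 3-SAT to three-dimensional matching in [3], with one position in a variable gadget for each occurrence of the variable. It produces index sets whose size $q$ is linear in the number of clauses. By the sparsification lemma [20], three-dimensional matching then has no randomized algorithm with running time $2^{o(q)}$.

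For $n\ge q\ge2$, place such an instance on the first $q$ elements of each index set. Give cost 0 to its triples and to all triples whose first index exceeds $q$. Give cost 1 to the rest.

A solution has cost 0 if and only if it contains a perfect matching of the instance. If such a matching exists, these solutions have density greater than $n^{-2q}$. For $k\ge2q$, the set $A$ must then contain one of them.

In case (a), take $n=q$ and $k=2q$. In case (b), take the least $n\ge q$ with $k(n)\ge2q$, which is $2^{o(q)}$. Either choice gives a randomized algorithm with running time $2^{o(q)}$. □

Finally, the dependence on $U$ in Theorem 3 cannot be removed, even when a single solution dominates almost all others.

**Proposition 8.** *Let $s=3$ and $m=2$, with integer costs written in binary.*

*(a) For every $n$, there is an instance on which $B(A)=|\Omega|-|A|$ for all $A$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial algorithm finds, with probability at least $1/2$, a set $A$ with $B(A)\le|\Omega|/2$ on all instances in which some solution $x$ has $B(\{x\})\le|\Omega|/n$.*

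**Proof.** Let the numbers $w_a$ be distinct powers of two, and put $c^1_a=w_a$ and $c^2_a=-w_a$. Then each solution dominates only itself, which proves (a).

For (b), let $b_1,\dots,b_n$ be integers. Deciding whether a nonempty subset of them has sum zero is NP-complete. Take an integer $H>\sum_aw_a$. Add $H(3nb_i-2)$ to the first cost of the tuple $(i,i,i)$, and add $H(-3nb_i-2)$ to its second cost.

Call a solution *ordinary* if it uses no tuple $(i,i,i)$. Ordinary solutions have density at least $1-1/n$, and they satisfy $0<C_1<H$ and $-H<C_2<0$. None of them dominates another.

Now let $x$ use a nonempty set of tuples $(i,i,i)$, and let $b$ be the sum of the corresponding numbers $b_i$.

- If $b=0$, then $C_1(x)<0$ and $C_2(x)<-H$, so $x$ dominates every ordinary solution.
- If $b\ne0$, then $C_1(x)>H$ or $C_2(x)>0$, so $x$ dominates no ordinary solution.

Thus a zero-sum subset yields a solution with $B(\{x\})\le|\Omega|/n$. For large $n$, any set $A$ of polynomial size with $B(A)\le|\Omega|/2$ must contain a solution of the first kind. Such a solution exhibits a zero-sum subset. □

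## 6. CONCLUSIONS

For the axial assignment problem with a fixed number of indices, recursive combination of random solutions reaches any prescribed set of density $n^{-k}$, with probability at least $1/2$, at cost $2^{O(k)}n^{O(1)}$. For a fixed number of criteria, this gives guarantees on the number of undominated solutions: under exact dominance when all criteria but one have bounded integer costs, and under relaxed dominance in the settings of Theorems 4 and 5. The exponential dependence on $k$ is necessary for combination schemes and, under the randomized ETH, for all algorithms in the three-index case. In polynomial time, the attainable undominated fraction is then $\exp(-\Theta(\log^2n))$.

The constants in the proofs are very large, and no claim is made about practical performance. It remains open whether the algorithms of Section 4 can be made deterministic, and whether Theorem 5 extends to three or more criteria with the same running time.
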